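# Matrix reweighting method for zero-norm minimization with any positive fraction of zeros based on a lifted MPEC formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-norm minimization when the desired solution vanishes on a random fraction $\alpha$ of its $n$ coordinates and is adversarial elsewhere. Existing guarantees need either $\alpha>1/2$ or a matrix with quantitative, efficiently certifiable properties. We remove both requirements. Let $d$ be the dimension of the null space and let $L=\lfloor1/\alpha\rfloor$. By lifting the complementarity constraint of the MPEC formulation and replacing scalar weights with a weight matrix, we obtain a deterministic polynomial-time method. For every matrix, it confines all but $O(d^{3L}\ln n)$ coordinates of the solution to $L$ arbitrarily short intervals each. A variant is stable under noise. If $n\ge Cd^{3L}\ln n$, then for every matrix outside a proper algebraic subset, however ill-conditioned, it returns at most $L$ vectors, one of which is the exact solution. The list size is optimal, some exceptional matrices must be excluded unless NP $=$ RP, and the exponent is optimal up to a constant factor among low-degree polynomial methods.

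**Key words:** zero-norm minimization; MPECs; reweighting; error correction; list decoding; Massart noise.

## 1 Introduction

Given a matrix $A\in\mathbb Q^{m\times n}$ of full row rank with $d:=n-m\ge1$, a vector $b\in\mathbb Q^m$ and a tolerance $\delta\ge0$, the zero-norm problem is

$$\min_{x\in\mathbb R^n}\big\{\|x\|_0:\ \|Ax-b\|\le\delta\big\}.\tag{1}$$

The solutions of $Ax=b$ have the form $x=Gz-y$ with $z\in\mathbb R^d$. So for $\delta=0$, problem (1) asks for a vector $z$ that satisfies as many equations of $Gz=y$ as possible. This is error correction over the reals [4], or linear regression with outliers.

Bi, Liu and Pan [3] rewrote (1) as a mathematical program with equilibrium constraints (MPEC) and derived from it a sequence of weighted $l_1$-norm problems. Their method is exact once a weight vector satisfies a null space condition. They asked for other effective convex relaxation methods based on the MPEC.

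The null space condition requires the zeros of the solution to carry more than half of the weighted mass of each null vector. Suppose that each coordinate is a zero independently with probability $\alpha\le1/2$. By symmetry, any weight vector fixed in advance then violates the condition with probability at least $1/2$. Moreover, several solutions may be equally plausible, so one can only ask for a short list.

Earlier work treats three situations.

- **Adversarial positions.** It is NP-hard to satisfy even a small fraction of the equations when almost all can be satisfied [12]. Under a general position assumption, Hardt and Moitra [13] tolerate a fraction of about $1/d$ of errors.
- **Random positions and an arbitrary matrix.** This is the Massart noise model. Diakonikolas, Park and Tzamos [10] obtain exact recovery from $\widetilde O(d^3)$ equations, and Chen, Koehler, Moitra and Yau [6] treat noisy data. Both need $\alpha>1/2$. Chandrasekaran, Meka and Stavropoulos [5] bound the prediction error for very sparse solutions.
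- **A minority of correct equations.** Karmalkar, Klivans and Kothari [15] and Raghavendra and Yau [18] compute short lists, and their adversary may also replace rows of $G$. They need the distribution of the correct rows to have a sum-of-squares certificate of anti-concentration. Such certificates are known for Gaussian and some other special distributions [2].

In this paper we allow any fixed $\alpha>0$, with random positions and adversarial values, and make no quantitative assumption on the matrix. Theorem 3.2 gives short lists for almost all coordinates. It holds for every matrix and covers $\delta>0$. Theorem 4.1 gives exact recovery, with the optimal list size $\lfloor1/\alpha\rfloor$, for generic matrices with $n\ge d^{O(1/\alpha)}$. To our knowledge these are the first such guarantees for $\alpha\le1/2$. Section 5 shows in what sense they are sharp.

The method rests on a dimension count. We replace each coordinate by its powers of orders $0,\dots,L$, which span $L+1$ dimensions, while the corresponding datum supplies one direction. The true solution points in that direction for a fraction $\alpha>1/(L+1)$ of the coordinates. This excess yields a valid quadratic cut until the coordinates are confined to short lists.

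Several ingredients are borrowed. Taking powers of the data and finishing by bivariate root finding come from Reed–Solomon decoding [1, 19, 20]. Normalizing every equation in a variable metric is the idea of the Forster transform, as used in [10, 13]. Requiring the correct equations to be representative of all equations appears in [6]. Our quadratic forms are inverse Christoffel functions [16], and the volume argument is that of the ellipsoid method [11].

In what follows, $\alpha\in(0,1)$ is a fixed rational number and $L=\lfloor1/\alpha\rfloor$. The letter $C$ denotes constants that depend only on $\alpha$. An *$\alpha$-random set* contains each index of $[n]=\{1,\dots,n\}$ independently with probability $\alpha$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the vector of ones and $\mathrm{Id}$ for the identity matrix. Univariate polynomials are identified with their coefficient vectors. Running times are counted in bit operations.

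## 2 Lifted MPEC formulation

Solve $Ax=b$ for $m$ basic variables, chosen using $A$ alone. This gives $x=Gz-y$, where $z$ consists of the other $d$ coordinates of $x$ and $G$ depends only on $A$. Let $g_i$ be the rows of $G$ and put $u_i=\langle g_i,z\rangle$, so that $x_i=u_i-y_i$. For $\delta=0$ the MPEC of [3] is

$$\min_{z,v}\big\{\langle e,e-v\rangle:\ v_i(u_i-y_i)=0\ \ (i\in[n]),\ \ 0\le v\le e\big\}.\tag{2}$$

We also allow a noise level $\sigma\ge0$ on the zeros. Put

$$D=\begin{cases}L&\text{if }\sigma=0,\\2^L-1&\text{if }\sigma>0,\end{cases}\qquad N=\binom{d+D}{D},\qquad \mu(u)=(1,u,\dots,u^D)^T.$$

Let $\phi(z)\in\mathbb R^N$ list the monomials in $z$ of degree at most $D$. Define the $(D+1)\times N$ matrix $B(g)$ by $B(g)\phi(z)=\mu(\langle g,z\rangle)$, and put $B_i=B(g_i)$. The complementarity constraints in (2) become

$$v_i\big(B_i\phi(z)-\mu(y_i)\big)=0.$$

We shall enclose $\phi(z)$ in ellipsoids $\{\phi:\phi^TW\phi\le1\}$, where $W\succ0$ is the *weight matrix*.

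Since $\alpha(L+1)>1$, we can fix a rational $\gamma\in(0,1/2)$ with

$$\alpha(1-\gamma)^3(L+1)\ge1+\gamma.\tag{3}$$

Let $\Theta$ be the nilpotent matrix with $\mu'(u)=\Theta\mu(u)$. For $W\succ0$, $\tau>0$ and $\rho\ge0$, define

$$H_i=B_iW^{-1}B_i^T,\qquad \widehat H_i=\sum_{l=0}^D(\rho\Theta)^l(H_i+\tau\,\mathrm{Id})(\rho\Theta^T)^l,\tag{4}$$

$$J_1=\big\{i:\ \operatorname{tr}(\widehat H_i^{-1}H_i)>(1-\gamma)(L+1)\big\}.\tag{5}$$

For exact data we shall take $\rho=0$, so that $\widehat H_i=H_i+\tau\,\mathrm{Id}$.

Let $\mathcal T$ consist of $[n]$ and all sets

$$\big\{i\in J_1:\ (B_i\phi)^T\widehat H_i^{-1}B_i\phi>s\big\},$$

as $W,\tau,\rho$, $\phi\in\mathbb R^N$ and $s\in\mathbb R$ vary. This family does not depend on $b$. Put $\Delta=C_0N^2\lceil\log_2n\rceil$, where $C_0$ is a sufficiently large integer depending only on $\alpha$.

**Definition 2.1.** A set $I\subseteq[n]$ is *typical* if

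$$|T\cap I|\ge(1-\gamma)\alpha|T|-\Delta\qquad\text{for all }T\in\mathcal T.\tag{6}$$

Given $R\ge1$, a *candidate* is a solution of $Ax=b$ with $\|x\|_\infty\le R$ such that $|x_i|\le\sigma$ for all but at most $N^2$ indices of some typical set.

In terms of (2), condition (6) is a family of linear inequalities on $v$. The next proposition shows that they exclude almost no zero patterns.

**Proposition 2.1.** *For every $A$, an $\alpha$-random set is typical with probability at least $1-n^{-N^2}$.*

**Proof.** Regard $W^{-1},\phi,\tau,\rho,s$ as variables. There are at most $2N^2$ of them. After multiplication by $\det\widehat H_i>0$, membership of $i$ in a set of $\mathcal T$ is decided by the signs of two polynomials of degree at most $C$.

A family of $2n$ polynomials of degree at most $C$ in $k$ variables has at most $(C'n)^k$ sign patterns, where $C'$ depends only on $C$ [17]. Hence $\ln|\mathcal T|\le CN^2\ln n$.

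For a fixed nonempty $T$, put $a=\alpha|T|$. By the Chernoff bound, (6) fails with probability at most
$$\exp\big(-(\gamma a+\Delta)^2/(2a)\big)\le\exp(-2\gamma\Delta).$$
A union bound completes the proof. $\Box$

Everything in Sections 3 and 4 is deterministic. In particular, the other entries of $x$ may be chosen with full knowledge of $A$ and $I$.

## 3 Matrix reweighting method

Let $\epsilon\in(0,1)$ be an accuracy parameter, and take $\sigma,\epsilon,R$ to be rational. Set

$$\rho=\frac{2\sigma}{\gamma},\quad\kappa=\frac\gamma8,\quad c=\frac{\kappa^2}{D+1},\quad\eta=\frac c{2(D+1)},\quad\theta=\frac{\eta c}{8N},\quad\lambda=\frac{16N}c,\quad n_0=\frac{32N\Delta}c.$$

Let $\tau$ be the largest integer power of $2$ satisfying

$$\frac{2\tau}{\kappa}\,(D+1)^2\Big(\frac{D(R+\|y\|_\infty+1)}{\epsilon}\Big)^{2D}<1.\tag{7}$$

Given $W$, we attach a matrix $C_i$ to each index of the following three kinds.

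1. For $i\in J_1$, put
$$C_i=\alpha(1-\gamma)^2\widehat H_i^{-1}-\frac{\widehat H_i^{-1}\mu(y_i)\mu(y_i)^T\widehat H_i^{-1}}{\mu(y_i)^T\widehat H_i^{-1}\mu(y_i)}.\tag{8}$$

2. If $H_i\succeq(\tau/\kappa)\mathrm{Id}$, let $K_i$ be the orthogonal projection of $H_i$ onto the Hankel matrices for the inner product $\langle X,Y\rangle_i=\operatorname{tr}(H_i^{-1}XH_i^{-1}Y)$. Let $J_2$ be the set of such $i\notin J_1$ with $\|H_i-K_i\|_i>\kappa$. For $i\in J_2$, put
$$C_i=H_i^{-1}(H_i-K_i)H_i^{-1}/(D+1).$$

3. Let $J_3$ be the set of $i\notin J_1\cup J_2$ with $(H_i)_{00}>\lambda$. For $i\in J_3$, put $C_i=\mu(0)\mu(0)^T/(H_i)_{00}$.

Write $J=J_1\cup J_2\cup J_3$. The first kind carries the dimension count from the introduction. The other two matter only for noisy data.

**Lemma 3.1.** *The following statements hold for every $W\succ0$.*

**(a)** *For $i\in J$ we have $\operatorname{tr}(C_iH_i)\ge c$, $\|H_i^{1/2}C_iH_i^{1/2}\|\le1$ and $\|C_i\|\le1/\tau$.*

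**(b)** *If $x=Gz-y$ is a candidate and $\phi(z)^TW\phi(z)\le1$, then*
$$\sum_{i\in J}\mu(u_i)^TC_i\mu(u_i)\le2\Delta+|J|/\lambda.$$

**Proof.** (a) Let $i\in J_1$. Both terms of (8) lie between $0$ and $\widehat H_i^{-1}$. Since $\widehat H_i\succeq H_i+\tau\,\mathrm{Id}$, the two norm bounds follow. The trace of the second term against $H_i$ is at most $1$. So (3) and (5) give $\operatorname{tr}(C_iH_i)\ge\gamma\ge c$.

For $i\in J_2$, orthogonality gives $(D+1)\operatorname{tr}(C_iH_i)=\|H_i-K_i\|_i^2>\kappa^2$. It also gives $\|H_i-K_i\|_i^2\le\|H_i\|_i^2=D+1$. This proves the first two claims, and the third follows from $H_i\succeq\tau\,\mathrm{Id}$. For $i\in J_3$ all three are immediate.

(b) Indices in $J_2$ contribute zero, because $\mu(u)\mu(u)^T$ is a Hankel matrix. Each index in $J_3$ contributes at most $1/\lambda$.

For $i\in J_1$, put $k_i=\mu(u_i)^T\widehat H_i^{-1}\mu(u_i)$. The hypothesis says that $\phi(z)\phi(z)^T\preceq W^{-1}$. Therefore

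$$\mu(u_i)\mu(u_i)^T\preceq H_i\qquad(i\in[n]),\tag{9}$$

and $0\le k_i\le1$. Let $I$ be the typical set associated with $x$. Applying (6) to $\{i\in J_1:k_i>s\}$ and integrating over $s\in[0,1]$ gives

$$\sum_{i\in J_1\cap I}k_i\ge(1-\gamma)\alpha\sum_{i\in J_1}k_i-\Delta.\tag{10}$$

The second term of (8), evaluated at $\mu(u_i)$, is the squared length of the projection of $a=\widehat H_i^{-1/2}\mu(u_i)$ onto the line through $a'=\widehat H_i^{-1/2}\mu(y_i)$. We claim that it is at least $(1-\gamma)k_i$ whenever $|x_i|\le\sigma$.

If $\sigma=0$, then $a=a'$ and the claim is clear. If $\sigma>0$, then (4) and $\Theta^{D+1}=0$ give $\rho^2\Theta\widehat H_i\Theta^T\preceq\widehat H_i$. Equivalently, $\|\widehat H_i^{-1/2}\Theta\widehat H_i^{1/2}\|\le1/\rho$. Since $\mu(y_i)=\exp(-x_i\Theta)\mu(u_i)$, we obtain
$$\|a'-a\|\le(\exp(\sigma/\rho)-1)\|a\|\le\gamma\|a\|.$$
So the squared projection is at least $(1-\gamma^2)k_i$, which proves the claim.

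By the claim and (10), the contribution of $J_1$ is at most

$$(1-\gamma)\Big[(1-\gamma)\alpha\sum_{i\in J_1}k_i-\sum_{i\in J_1\cap I}k_i+N^2\Big]\le\Delta+N^2\le2\Delta.\qquad\Box$$

Part (a) says that adding these forms to $W$ shrinks the ellipsoid. Part (b) says that doing so barely affects the candidates. This suggests the following method.

**Algorithm 3.1** (Matrix reweighting method)

**(S.0)** Set $W^0=(NR^{2D})^{-1}\mathrm{Id}$ and $k:=0$.

**(S.1)** Compute $H_i$, $J$ and $C_i$ for $W=W^k$.

**(S.2)** If $|J|\le n_0$, stop and return, for each $i\notin J$, the set
$$X_i=\big\{\xi\in[-R,R]:\ \mu(\xi+y_i)^T(H_i+\tau\,\mathrm{Id})^{-1}\mu(\xi+y_i)\le1\big\}.$$

**(S.3)** Form
$$\widetilde W=W^k+\frac{\eta}{|J|}\sum_{i\in J}B_i^TC_iB_i.$$

**(S.4)** Round $(1-\tfrac32\theta)\widetilde W$ to a symmetric dyadic matrix $W^{k+1}$, using just enough digits to ensure $(1-\theta)^2\widetilde W\preceq W^{k+1}\preceq(1-\theta)\widetilde W$. Increase $k$ by one and return to (S.1).

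**Remark 3.1.** If $n\le n_0$, no output is required. We may therefore assume $N\le n$.

**Theorem 3.1.** *Let $\beta=\max_i\|B_i\|^2$. Algorithm 3.1 stops within $CN\ln(NR\beta/\tau)$ iterations and runs in polynomial time. Every candidate satisfies $\phi(z)^TW^k\phi(z)\le1$ for all $k$.*

**Proof.** Write $W=W^k$ and $\widetilde W=W^{1/2}(\mathrm{Id}+\eta E)W^{1/2}$. The matrix $E$ is the average of the matrices $W^{-1/2}B_i^TC_iB_iW^{-1/2}$. Each of these has the same nonzero eigenvalues as $H_i^{1/2}C_iH_i^{1/2}$. Lemma 3.1(a) therefore gives
$$\operatorname{tr}E\ge c,\qquad\|E\|\le1,\qquad\|E\|_F^2\le D+1.$$
In particular $\widetilde W\succ0$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get

$$\ln\det W^{k+1}-\ln\det W^k\ge\eta c-\eta^2(D+1)-3N\theta=\eta c/8.$$

On the other hand, $\|W^k\|\le1+k\beta/\tau$ by Lemma 3.1(a). Hence

$$k\eta c/8\le N\ln\big(NR^{2D}(1+k\beta/\tau)\big),$$

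which gives the iteration bound.

The least eigenvalue of $\widetilde W$ is at least $\det W^0/\|\widetilde W\|^{N-1}$. So polynomially many digits suffice in (S.4), uniformly in $k$. All other operations are rational linear algebra.

The last assertion holds for $k=0$ because $\|z\|_\infty\le R$. If it holds for $k$, Lemma 3.1(b) gives
$$\phi(z)^T\widetilde W\phi(z)\le1+\eta(2\Delta/n_0+1/\lambda)=1+\theta.$$
By (S.4), it then holds for $k+1$. $\Box$

It remains to show that the sets $X_i$ are small. For noisy data this needs a lemma on univariate polynomials, proved with weighted Fekete points. We write $\|p\|_\nu$ for the $L^2(\nu)$-norm.

**Lemma 3.2.** *Let $D=2^L-1$ and $\rho>0$, and let $\nu$ be a positive measure on $\mathbb R$ with $D+1$ atoms. For polynomials of degree at most $D$, one of the following holds.*

**(a)** *On some space of dimension $L+1$ we have $\sum_{l=1}^D\rho^{2l}\|p^{(l)}\|_\nu^2\le\kappa\|p\|_\nu^2$.*

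**(b)** *There is a set of at most $L$ points such that every real $u$ satisfying $|p(u)|\le2\|p\|_\nu$ for all $p$ lies within $C(1+\|1\|_\nu)\rho$ of this set.*

**Proof.** Let $\Gamma\ge2$ be a large constant, to be fixed below. Constants $C_1$ depend only on $L$.

One of the disjoint intervals $(\rho\Gamma^{2j},\rho\Gamma^{2j+2})$, $0\le j\le(D+1)^2$, contains no distance between two atoms. For this $j$, put $r=\rho\Gamma^{2j+1}$. The atoms then split into groups of diameter at most $r/\Gamma$, at mutual distance at least $\Gamma r$.

For each group $a$, choose an atom $t_a$ in it and let $w_a^2$ be the mass of the group. Let $\Omega_a$ be the closed complex disc of radius $r$ about $t_a$. Put
$$\ell_{ab}=|t_a-t_b|\ \ (a\ne b),\qquad\ell_{aa}=r,\qquad\|p\|_*=\max_a\Big(w_a\max_{\Omega_a}|p|\Big).$$

Choose groups $a_0,\dots,a_D$, with repetitions allowed, to maximize $\prod_kw_{a_k}\prod_{k<l}\ell_{a_ka_l}$. Let $m_a$ be the number of occurrences of $a$, and call $a$ *used* if $m_a\ge1$. Replacing one occurrence of a used group $a$ by another group $b$ shows that

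$$w_b\,\ell_{ab}^{\,m_a-1}\prod_{f\ne a}\ell_{bf}^{\,m_f}\le w_a\,r^{m_a-1}\prod_{f\ne a}\ell_{af}^{\,m_f}.\tag{11}$$

For used $a$ and $0\le j<m_a$, define

$$p_{a,j}(t)=\frac1{w_a}\Big(\frac{t-t_a}r\Big)^j\prod_{f\ne a}\Big(\frac{t-t_f}{t_a-t_f}\Big)^{m_f}.$$

These polynomials have degree at most $D$. On $\Omega_b$ we have $|t-t_f|\le2\ell_{bf}$ for every $f$. So (11) gives $\|p_{a,j}\|_*\le2^D$.

*Case 1: at least $L+1$ groups are used.* Select $L+1$ of them and consider $p=\sum_a\xi_ap_{a,0}$. Then $w_ap(t_a)=\xi_a$ and $\|p\|_*\le C_1\|\xi\|$. Since $\rho\le r/\Gamma$, Cauchy's estimates give, for every atom $t$ of any group $b$ and $1\le l\le D$,

$$w_b|p(t)-p(t_b)|+w_b\rho^l|p^{(l)}(t)|\le C_1\|\xi\|/\Gamma.$$

Hence $\|p\|_\nu\ge(1-C_1/\Gamma)\|\xi\|$ and $\rho^l\|p^{(l)}\|_\nu\le C_1\|\xi\|/\Gamma$. Statement (a) follows once $\Gamma$ is large in terms of $L$ and $\kappa$.

*Case 2: $s\le L$ groups are used.* By Hermite interpolation, every $p$ equals $\sum\xi_{a,j}p_{a,j}$. Here $\xi_{a,j}$ is the $j$th Taylor coefficient of $p/p_{a,0}$ in the variable $(t-t_a)/r$. On $\Omega_a$ we have $w_a|p_{a,0}|\ge2^{-D}$, so $|\xi_{a,j}|\le2^Dw_a\max_{\Omega_a}|p|$. Consequently,

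$$\|p\|_\nu\le\sqrt{D+1}\,\|p\|_*\le C_1\|1\|_\nu\max_{a\ \mathrm{used}}\max_{\Omega_a}|p|.\tag{12}$$

Let $u$ be as in (b). Number the used groups so that the distances $h_j=|u-t_j|$ are nondecreasing. If $h_1\le r$, we are done. Otherwise take

$$p(t)=\prod_{j=1}^s\Big(\frac{t-t_j}{u-t_j}\Big)^{2^{j-1}},$$

which has degree at most $D$ and satisfies $p(u)=1$.

On $\Omega_j$, the $j$th ratio has modulus at most $r/h_j$. The later ratios have modulus at most $3$. The earlier ones have modulus at most $3h_j/r$, and their exponents sum to $2^{j-1}-1$. Thus $|p|\le3^Dr/h_1$ on every used disc. By (12),
$$1\le2\|p\|_\nu\le C_1\|1\|_\nu\, r/h_1.$$
Since $r\le C\rho$, statement (b) follows. $\Box$

We can now prove the first main result.

**Theorem 3.2.** *For every $A$ and $b$, Algorithm 3.1 returns a set $X_i$ for all but at most $CN^3\ln n$ indices $i$. Each $X_i$ is a union of at most $D$ intervals, each of length at most $\epsilon+C\sqrt N\sigma$. Every candidate $x$ satisfies $x_i\in X_i$ for all these indices.*

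*In particular, for $\sigma=0$, all but $Cd^{3L}\ln n$ coordinates are confined to $L$ intervals of length at most $\epsilon$.*

**Proof.** The number of omitted indices is at most $n_0\le CN^3\ln n$. The inclusion $x_i\in X_i$ follows from Theorem 3.1 and (9).

The set $X_i$ is the part in $[-R,R]$ of a sublevel set of a polynomial of degree $2D$ with positive leading coefficient. So it consists of at most $D$ intervals. For $u\in X_i+y_i$ and every polynomial $p$ of degree at most $D$, the Cauchy–Schwarz inequality gives

$$p(u)^2\le p^T(H_i+\tau\,\mathrm{Id})p.\tag{13}$$

Suppose first that $H_i$ has an eigenvalue below $\tau/\kappa$, and let $p$ be a corresponding unit eigenvector. Then $p^2\le2\tau/\kappa$ on $X_i+y_i$. If this set contained an interval of length $\epsilon$, Lagrange interpolation at $D+1$ equally spaced points would give

$$\|p\|\le(2\tau/\kappa)^{1/2}(D+1)\big(D(R+\|y\|_\infty+1)/\epsilon\big)^D.$$

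By (7) the right side is less than $1$, a contradiction.

Now suppose that $H_i\succeq(\tau/\kappa)\mathrm{Id}$. If $\sigma=0$, then $\widehat H_i\preceq(1+\kappa)H_i$. This puts $i$ in $J_1$, which is impossible. So $\sigma>0$.

Since $i\notin J_2$, we have $(1-\kappa)H_i\preceq K_i\preceq(1+\kappa)H_i$. A positive definite Hankel matrix of order $D+1$ is the moment matrix of a positive measure with $D+1$ atoms [7]. Thus $p^TK_ip=\|p\|_\nu^2$ for such a measure $\nu$. Since $i\notin J_3$, we also have $\|1\|_\nu^2\le2\lambda$.

If Lemma 3.2(a) held, then on a space of dimension $L+1$ we would have

$$p^T\widehat H_ip\le\frac{1+\kappa}{1-\kappa}\sum_{l=0}^D\rho^{2l}\|p^{(l)}\|_\nu^2\le\frac{(1+\kappa)^3}{1-\kappa}\,p^TH_ip.$$

Then $\widehat H_i^{-1}H_i$ would have $L+1$ eigenvalues of size at least $1-4\kappa>1-\gamma$. This again puts $i$ in $J_1$.

Hence Lemma 3.2(b) holds. By (13), every $u\in X_i+y_i$ satisfies $|p(u)|\le2\|p\|_\nu$ for all $p$. So $X_i$ has total length at most $C(1+\sqrt\lambda)\rho\le C\sqrt N\sigma$. $\Box$

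**Remark 3.2.** Theorem 3.2 applies to (1) with $\delta>0$. Put $\delta'=\|A^\dagger\|\delta$, and let $x$ be a feasible point that vanishes on a typical set. The vector $x-A^\dagger(Ax-b)$ solves the system exactly and lies within $\delta'$ of $x$. It differs from $x$ by more than $\delta'/N$ in at most $N^2$ coordinates. It is therefore a candidate for $\sigma\ge\delta'/N$ and $R\ge\|x\|_\infty+\delta'$. We obtain lists for the coordinates of $x$ with accuracy $\epsilon+C\delta'$.

## 4 Exact recovery of sparsest solutions

In this section $\delta=\sigma=0$ and $D=L$. We assemble the coordinate lists into at most $L$ vectors. This uses a higher-degree form of general position, which involves no lower bound on any determinant or singular value.

**Definition 4.1.** The matrix $A$ is *regular* if, for every $\Psi\in\mathbb R^{N\times(L+1)}$, the polynomial $g\mapsto\det(B(g)\Psi)$ either is identically zero or vanishes at no more than $\alpha n/4$ of the rows $g_i$.

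A change of the variable $z$ acts linearly on $\phi(z)$. So regularity depends only on $\operatorname{Null}(A)$, and any basis matrix $G$ may be used to test it.

**Lemma 4.1.** *The following statements hold.*

**(a)** *If $N(L+1)\le\alpha n/4$, the matrices that are not regular lie in a proper algebraic subset of $\mathbb R^{m\times n}$. Moreover, regularity holds almost surely when $G$ has any distribution with a density.*

**(b)** *If $A$ is regular, no proper subspace of $\mathbb R^d$ contains more than $\alpha n/4$ rows of $G$.*

**Proof.** (a) Put $k=N(L+1)+1$. Consider the tuples $(\Psi,g_1,\dots,g_k)$ for which $\det(B(\cdot)\Psi)$ is a nonzero polynomial vanishing at $g_1,\dots,g_k$. They form a semialgebraic set of dimension at most
$$N(L+1)+k(d-1)<kd.$$
Its projection to $(g_1,\dots,g_k)$ therefore has measure zero.

Applying this to each set of $k$ rows shows that almost every $G$ passes the test. Hence so does almost every null space, and almost every $A$. Finally, a semialgebraic set of measure zero lies in a proper algebraic subset.

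(b) For $h\ne0$, take $\Psi=[\phi(0),\phi(h),\dots,\phi(Lh)]$. Then $\det(B(g)\Psi)$ is a Vandermonde determinant, equal to a nonzero multiple of $\langle g,h\rangle^{L(L+1)/2}$. $\Box$

By Cramer's rule we can compute an integer $R$ of polynomial bit length with the following property. If a solution of $Ax=b$ vanishes on a set of indices whose rows $g_i$ span $\mathbb R^d$, then its entries are rational, with absolute values and denominators at most $R$.

**Algorithm 4.1** (Exact recovery)

**(S.0)** Run Algorithm 3.1 with this $R$, with $\sigma=0$ and with $\epsilon=1/(4R^2)$.

**(S.1)** For each $i\notin J$, find the rationals $\xi\in X_i$ with denominator at most $R$. Let $q_i(u)$ be the product of the factors $u-y_i-\xi$.

**(S.2)** Compute a basis matrix $\Psi_0$ of
$$\mathcal V=\{\phi\in\mathbb R^N:\ q_i^TB_i\phi=0\ \text{ for all }i\notin J\}.$$

**(S.3)** With $g(t)=(t,t^2,\dots,t^d)$, find a nonzero polynomial vector $f(t)\in\mathbb Q[t]^{L+1}$ such that $f(t)^TB(g(t))\Psi_0=0$.

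**(S.4)** Factor $Q(t,u)=f(t)^T\mu(u)$ over $\mathbb Q$. For each factor $u-\sum_{j=1}^dz_jt^j$, return $Gz-y$.

**Theorem 4.1.** *There is a constant $C$ such that the following holds whenever $A$ is regular and $n\ge Cd^{3L}\ln n$. For every $b$, Algorithm 4.1 runs in deterministic polynomial time and returns at most $L=\lfloor1/\alpha\rfloor$ solutions of $Ax=b$. They include every solution that vanishes on a typical set.*

*Consequently, if some globally optimal solution of (1) vanishes on a typical set, the sparsest returned vector is globally optimal.*

**Proof.** Take $C$ so large that $n_0\le n/2$ and $\Delta\le\alpha n/6$.

Each $X_i$ consists of at most $L$ intervals of length at most $1/(4R^2)$. Such an interval contains at most one rational with denominator at most $R$. It can be found in polynomial time by root isolation and continued fractions [11]. Thus $q_i$ is a nonzero polynomial of degree at most $L$.

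Let $\Psi$ have $L+1$ columns, all in $\mathcal V$. For $i\notin J$, the vector $q_i$ is a left null vector of $B_i\Psi$. So $\det(B(g)\Psi)$ vanishes at $n/2$ or more rows. By regularity, it vanishes identically.

It follows that $B(g(t))\Psi_0$ has rank at most $L$ over $\mathbb Q(t)$. Hence $f$ exists, and Cramer's rule gives one of degree at most $dL^2$ in polynomial time. Bivariate polynomials over $\mathbb Q$ can be factored in deterministic polynomial time [14]. Since $Q\ne0$ has degree at most $L$ in $u$, at most $L$ vectors are returned.

Now let $x=Gz-y$ vanish on a typical set $I$. Taking $T=[n]$ in (6) gives $|I|\ge\alpha n/3$. By Lemma 4.1(b), the rows indexed by $I$ span $\mathbb R^d$. So $x$ is a candidate whose entries have denominators at most $R$.

Theorem 3.2 gives $q_i(u_i)=0$ for all $i\notin J$, that is, $\phi(z)\in\mathcal V$. Therefore

$$Q\big(t,\langle g(t),z\rangle\big)=f(t)^TB(g(t))\phi(z)=0,$$

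and $x$ is returned in (S.4). $\Box$

Together with Proposition 2.1, the theorem says the following. With probability at least $1-n^{-N^2}$ over an $\alpha$-random set $I$, all rational vectors $x$ vanishing on $I$ are recovered from $Ax$, within a list of size $L$. For example, 99% of the equations may be corrupted.

## 5 Sharpness of the results

### 5.1 List size

Since $\alpha L\le1$, there are disjoint random sets $I_1,\dots,I_L$, each of which is $\alpha$-random. With probability at least $1-Ln^{-N^2}$, all of them are typical.

Choose $h$ with $\langle g_i,h\rangle\ne0$ for every nonzero row, and put $y_i=l\langle g_i,h\rangle$ for $i\in I_l$. The $L$ solutions $lGh-y$ vanish on typical sets and differ at every coordinate with $g_i\ne0$. So for exact data the number $L$ cannot be reduced in Theorem 3.2 or Theorem 4.1.

### 5.2 Exceptional matrices

**Proposition 5.1.** *Let $\alpha=1/2$ and fix any $k$. Suppose that, for every $A$ with $n\ge d^k$ and every rule choosing a vector $x$ that vanishes on an $\alpha$-random set, a randomized polynomial-time algorithm returns a list containing $x$ with probability at least $2/3$. Then* NP $=$ RP.

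**Proof.** We use the Partition problem: given $a\in\mathbb Z^d$, find $z\in\{\pm1\}^d$ with $\langle a,z\rangle=0$. Let the rows of $G$ be $d^k$ copies of each coordinate vector, followed by $a$. Let the last entry of $y$ be zero, and let the others be independent uniform signs. Choose $A$ with null space $\operatorname{range}(G)$, and put $b=-Ay$.

Suppose that a solution $z$ exists. The same distribution of $y$ is obtained by setting $y_i=\langle g_i,z\rangle$ on a $\frac12$-random set and $y_i=-\langle g_i,z\rangle$ elsewhere. Hence the list contains $Gz-y$ with probability at least $2/3$, and $z$ can be read off and checked. $\Box$

### 5.3 Number of equations

We finally give evidence that the exponent of $d$ must grow linearly in $1/\alpha$, even for Gaussian matrices. Statistical query bounds of the form $d^{\,\mathrm{poly}(1/\alpha)}$ were proved in [9] for an adversary who also chooses rows. The Hermite calculation below follows [8]. The point here is the construction of the errors.

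**Proposition 5.2.** *Let $t\ge1$ be an integer with $\alpha\le1/(2t+3)$. Let $G$ have independent standard Gaussian entries, and let $z$ be uniform on the unit sphere. There is a distribution $\mathbb P$ of $(G,y)$ with the following properties.*

**(a)** *The vector $Gz-y$ vanishes on an $\alpha$-random set.*

**(b)** *Let $\mathbb P_0$ be the product of the marginal laws of $G$ and $y$, and suppose $n\le d^{(t+1)/3}$. Let $F$ be any polynomial of degree at most $d^{1/4}$ in $G$ whose coefficients are square-integrable functions of $y$. Then, as $d\to\infty$,*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb P_0}F|^2\le o(1)\operatorname{Var}_{\mathbb P_0}F.$$

**Proof.** Let $\pi$ be the standard Gaussian measure on $\mathbb R$. By Auerbach's lemma and the Hahn–Banach theorem, the polynomials of degree at most $t$ have a basis $p_0,\dots,p_t$, with associated functions $r_0,\dots,r_t$, such that
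$$\int|p_j|\,d\pi=1,\qquad|r_j|\le1,\qquad\int r_jp_l\,d\pi=\delta_{jl}.$$
Put
$$\omega(u,y)=\sum_{j=0}^t\big(|p_j(y)|-p_j(y)r_j(u)\big)\ge0.$$
Then $\int\omega(u,y)\,\pi(dy)\le2t+2$.

Given $u=\langle g_i,z\rangle$, draw $y_i$ independently as follows. It equals $u$ with probability $\alpha$. It has a further part with density $\alpha\,\omega(u,\cdot)$ relative to $\pi$. It equals $0$ with the remaining probability. This is possible because $\alpha(2t+3)\le1$, and it gives (a).

For a polynomial $p$ of degree at most $t$ with mean zero, we have $\int p(u)\omega(u,y)\,\pi(du)=-p(y)$. So the first two parts cancel in $\mathbb E[p(u)\psi(y_i)]$ for every bounded $\psi$ with $\psi(0)=0$. Since also $\mathbb E\,p(u)=0$, it follows that $\mathbb E[p(u)\mid y_i]=0$.

Let $h_j$ be the orthonormal Hermite polynomials and put $\zeta_j=\mathbb E[h_j(u)\mid y_i]$. Then $\zeta_j=0$ for $1\le j\le t$, and $\mathbb E\zeta_j^2\le1$ for all $j$. Also, $y$ is independent of $z$. For a multi-index $a$,
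$$\mathbb E[h_a(g)\mid\langle g,z\rangle=u]=(|a|!/a!)^{1/2}z^ah_{|a|}(u).$$

Expand $F$ in Hermite polynomials of $G$, and apply the Cauchy–Schwarz inequality and the multinomial theorem. With $k=\lfloor d^{1/4}\rfloor$ and an independent copy $z'$ of $z$, this gives

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb P_0}F|^2\le\operatorname{Var}_{\mathbb P_0}F\cdot\sum_{j=1}^k\mathbb E\langle z,z'\rangle^j\sum_{j_1+\dots+j_n=j}\ \prod_{i=1}^n\mathbb E\zeta_{j_i}^2.$$

The inner sum has at most $2^jn^{j/(t+1)}$ nonzero terms. Moreover, $\mathbb E\langle z,z'\rangle^j\le(j/d)^{j/2}$. The double sum is therefore at most $\sum_{j\ge1}(2d^{-1/24})^j=o(1)$. $\Box$

Under $\mathbb P_0$, almost surely no $z\ne0$ satisfies more than $d$ of the equations. So when $\alpha n\ge2d$, any list recovery algorithm distinguishes $\mathbb P$ from $\mathbb P_0$. Proposition 5.2 rules out low-degree polynomial tests for this task when $n\le d^{(1/\alpha-3)/6}$. It is not a lower bound against all polynomial-time algorithms.

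## 6 Conclusions

We lifted the complementarity constraint of the zero-norm problem and used it to update a weight matrix. This removes both the one-half barrier and the anti-concentration assumptions of earlier methods when the positions of the errors are random. Coordinate lists are obtained for every matrix and are stable under noise. For generic matrices, exact solutions are obtained with the optimal list size.

The results concern the error correction regime, where the null space has small dimension. They say nothing about compressed sensing with $m\ll n$, and the method has not been tested numerically. Three questions remain open: the best constant in the exponent $3L$, whether degree $O(L)$ suffices for noisy data, and whether ordinary general position can replace regularity in Theorem 4.1.
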